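# Good regularity stabilizes Langevin sampling of neural networks: ergodicity, transience, and accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradient Langevin dynamics (SGLD) with a constant learning rate is a standard sampler for Bayesian neural networks. Its ergodic theory requires a gradient of at most linear growth, which deep networks do not have, and the known remedies change the algorithm. We show that, under a Gaussian prior, stability of the unchanged algorithm can be read off from the growth of the loss. If the loss is definable in an o-minimal structure and grows with degree below one, then SGLD is geometrically ergodic at every learning rate that is stable for the prior. Nothing is assumed about the gradient, and the exponent one cannot be increased. For a network with $M$ layers after its last bounded layer and a convex loss of degree $p\ge1$, geometric ergodicity holds for a range of learning rates if $Mp\le2$, and can fail at every learning rate if $Mp>2$. The positive case includes recurrent networks and transformers with a final normalization. When such a network is smooth, we also prove that the invariant law at learning rate $h$ is within $h^{1/2-o(1)}$ of the posterior in total variation.

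## 1 Introduction

Adding Gaussian noise to stochastic gradient descent with weight decay gives SGLD (Welling and Teh, 2011). Its full-batch version is the unadjusted Langevin algorithm (ULA). Both are routinely run on deep networks, and their long-run averages are treated as posterior expectations. The theory behind this practice assumes a globally Lipschitz, or at least linearly growing, gradient. Yet the gradient of a tanh recurrent network unrolled for $T$ steps already grows like $|\theta|^{T-1}$.

The assumption cannot simply be dropped. On the target $e^{-x^4}$, ULA escapes to infinity at every learning rate (Roberts and Tweedie, 1996a). Work on superlinear gradients has therefore turned to tamed or implicit schemes, some designed for neural networks (Lovas et al., 2023). To our knowledge, it was not known whether the original chain even has an invariant law on a recurrent or attention network. This leaves a basic question:

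<p align="center"><i>On which neural networks is unmodified SGLD a valid sampler, and why?</i></p>

We answer it with an idea from optimization. Wang, Xu, Zhao and Tao (2023) studied gradient descent with large learning rates on functions $F(xy)$, which also lack Lipschitz gradients. They found that the dynamics are governed by the growth exponent of $F$, which they call its *degree of regularity*. They observed that this degree multiplies under composition, and that a bounded activation or batch normalization resets it to zero. They did not consider sampling. We show that the same exponent governs the existence of an equilibrium for SGLD.

- **When.** For general losses built from the usual operations of deep learning, the critical degree is one. For a network, only the layers after the last bounded layer count, and the critical degree is two.
- **Why.** A slowly growing loss can have arbitrarily steep cliffs, but a line crosses only a bounded number of them, and a steep cliff of limited height is thin. The injected noise therefore lands on a cliff with probability inversely proportional to its slope. The expected length of a gradient step depends only on the height.

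★ **Main contributions.**

- We prove geometric ergodicity of SGLD without smoothness, dissipativity or any bound on the gradient (Theorem 5), and deduce it for networks of any depth (Theorem 7).
- We show that neither critical degree can be increased (Theorems 6 and 8).
- We prove that the invariant law converges to the posterior as $h\to0$, at nearly the total variation rate known for tamed algorithms (Theorem 9).

Section 2 gives background, and Section 3 introduces the function classes. Sections 4 and 5 treat ergodicity and accuracy, and Section 6 discusses limitations. All proofs are in the appendices.

## 2 Background

### 2.1 Related works on Langevin algorithms

★ *Gradients of at most linear growth.* Guarantees for ULA and SGLD that are uniform in time assume a Lipschitz gradient, together with dissipativity or isoperimetry (Durmus and Moulines, 2017; Xu et al., 2018; Vempala and Wibisono, 2019). Johnston et al. (2025) allow discontinuous gradients, but keep linear growth and convexity at infinity.

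★ *Superlinear gradients.* Instability of the Euler scheme was shown by Roberts and Tweedie (1996a), Mattingly et al. (2002) and Hutzenthaler et al. (2011). Bounds over a finite horizon remain possible (Lehec, 2023), but they do not produce an invariant law. Long-time guarantees have been obtained by taming the gradient (Brosse et al., 2019) and, for neural networks, by combining taming with a high-order regularizer (Lovas et al., 2023). Dobson et al. (2026) prove geometric ergodicity of an implicit scheme under convexity, dissipativity and polynomial growth. We keep the explicit update and the Gaussian prior, and our potentials need not be dissipative.

★ *Neural networks.* Tiwary et al. (2026) study the effect of width on posterior sampling. Mu and Klabjan (2026) treat gradient descent on deep networks with learning rates that are small relative to the parameter norm. Our results hold at every width, with a fixed learning rate.

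### 2.2 Related works on tame geometry

O-minimality is an established tool in deep learning theory (Davis et al., 2020; Bolte and Pauwels, 2021). Bounding variations and tube volumes by counting intersections with lines is classical (Yomdin and Comte, 2004), and Kane (2011) used a similar count to bound Gaussian surface area. Lemma 10 and the volume estimate in Lemma 14 are of this kind. What is new is their use to control a Markov chain.

### 2.3 Notations

Let $L_1,\dots,L_J:\mathbb R^d\to\mathbb R$ be the minibatch losses and $L$ their average. For a prior precision $\lambda>0$, the posterior is $\pi\propto e^{-U}$, where $U(\theta)=\frac\lambda2|\theta|^2+L(\theta)$. Put $q=1-h\lambda$ and $\sigma=\sqrt{2h}$. SGLD is the chain

$$
\theta_{k+1}=T_{I_k}(\theta_k)+\sigma\xi_k,\qquad T_i(\theta)=q\theta-h\nabla L_i(\theta), \tag{1}
$$

where the $I_k$ are uniform on $\{1,\dots,J\}$, the $\xi_k$ are standard Gaussian, and all are independent. ULA is the case $J=1$. Our losses are differentiable almost everywhere. On the exceptional null set, $\nabla L_i$ may be any Borel function.

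We write $P$ for the transition kernel and $B_r$ for the closed ball of radius $r$ about the origin. The point before noise is added is $\mu_{k+1}=T_{I_k}(\theta_k)$. Constants $c,C>0$ may change from line to line.

### 2.4 Learning rate in Langevin dynamics

The chain is *geometrically ergodic* if it has a unique invariant law $\pi_h$ and, for some $\rho<1$ and every $\theta$,

$$\|P^k(\theta,\cdot)-\pi_h\|_{\rm TV}\le C(\theta)\rho^k.$$

It is *transient* if $|\theta_k|\to\infty$ almost surely from every initial point. For $L=0$, geometric ergodicity holds exactly when $0<h<2/\lambda$, so no general theorem can cover a larger range. We use the following form of Harris' theorem.

**Theorem 1** (Hairer and Mattingly, 2011). *Let $V:\mathbb R^d\to[0,\infty)$ satisfy $PV\le\rho V+C$ with $\rho<1$. Suppose that on each sublevel set of $V$, the laws $P(\theta,\cdot)$ dominate a common nonzero measure. Then $P$ is geometrically ergodic.*

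## 3 Degrees of regularity

### 3.1 A class of functions with arbitrary gradients

We apply the definition of Wang et al. (2023) to functions of the whole parameter vector.

**Definition 2** (Degree of regularity). $\mathrm{dor}(F)=\inf\{a\ge0:\ \sup_\theta|F(\theta)|/(1+|\theta|)^a<\infty\}$.

**Definition 3** (Tameness). Fix an o-minimal structure on the real field that contains the exponential function. A set or function is *tame* if it is definable in this structure.

The structure can be chosen to contain every finite composition of arithmetic operations, real powers, $\exp$, $\log$, $\max$ and $\mathrm{erf}$ (Wilkie, 1996; Speissegger, 1999). This covers ReLU, GELU, tanh, softmax and normalization layers. We use three standard facts (van den Dries, 1998).

- Sets described by first-order formulas in tame sets and functions are tame. In particular, partial derivatives and Minkowski sums are tame.
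- A tame function is differentiable almost everywhere.
- *Uniform finiteness.* If $S\subset\mathbb R^n\times\mathbb R$ is tame, the fibers $\{t:(z,t)\in S\}$ have at most $N$ connected components, with $N$ independent of $z$.

**Example 4.** The loss $L(x,y,z,u)=\big(1-\tanh(xyz(u-1))\big)^2$ is tame and has degree zero. At $\theta=(t,t,t,1)$,

$$|\nabla L|=2|t|^3,\qquad\langle\theta,\nabla U\rangle=\lambda|\theta|^2-2t^3.$$

So the gradient is superlinear and $U$ is not dissipative. Theorems 5 and 9 nevertheless apply.

### 3.2 Regularity of neural network posteriors

Split the parameters as $\theta=(v,w)$, where $w$ belongs to the *body* of the network and $v$ to its *head*. We consider finite sums

$$
L_i(v,w)=\sum_n\ell_{i,n}\big(H(v;\varphi_{i,n}(w))\big). \tag{2}
$$

★ **Body.** The features $\varphi_{i,n}$ are tame and bounded. This holds when the body ends in tanh, a sigmoid, or the standardization step of a layer or batch normalization. Its depth and internal structure are unrestricted. It may also be absent.

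★ **Head.** The map $H(v;\cdot)$ consists of $M$ dense or diagonal layers, with or without biases. They are separated by fixed tame maps that are Lipschitz and positively homogeneous, such as the identity, ReLU or pooling.

★ **Loss.** Each $\ell=\ell_{i,n}$ is nonnegative, tame and $C^1$, with $|\nabla\ell(t)|\le C(1+|t|)^{p-1}$ for some $p\ge0$. Student-$t$ likelihoods have $p=0$, cross-entropy and Huber losses have $p=1$, and Gaussian likelihoods have $p=2$.

Degrees multiply under composition, so $\mathrm{dor}(L_i)\le Mp$.

## 4 Ergodicity

★ **Intuition.** The usual proof shows that a gradient step moves every distant point toward the origin. This is false in Example 4, where one step can send radius $t$ to radius of order $t^3$. We instead start the step just *before* the noise is added. If the loss has height $A$ nearby, the mean size of the gradient after the noise is $O(A/\sqrt h)$. The mean displacement due to the loss is then $O(A\sqrt h)$. Weight decay dominates it whenever $A$ is sublinear in $|\theta|$.

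The first theorem also allows quadratic growth in a block $v$ that is stable by itself. Either block may be empty.

**Theorem 5** (Ergodicity). *Let $0<h<2/\lambda$. Suppose that each $L_i$ is tame and that, for some $a\in[0,1)$,*

$$|L_i(v,w)|\le B(1+|v|^2+|w|^a). \tag{3}$$

*Suppose also that, for some $\varrho\in[0,1)$ and $b<\infty$, almost everywhere*

$$|qv-h\nabla_vL_i(v,w)|^2\le\varrho|v|^2+b. \tag{4}$$

*Then SGLD is geometrically ergodic, and $\sup_k\mathbb E|\theta_k|<\infty$ from every initial point. In particular, if every $L_i$ is tame with $\mathrm{dor}(L_i)<1$, this holds for all $0<h<2/\lambda$.*

The prior dominates every loss of degree below two, so one might expect two to be the critical degree. The next theorem shows that it is not.

**Theorem 6** (no Ergodicity). *For every $a>1$ and $0<h<1/\lambda$, there is a tame $C^1$ function $L$ on $\mathbb R^2$ with $\mathrm{dor}(L)\le a$ for which ULA is transient.*

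Networks have more structure, and for them the critical degree is two.

**Theorem 7** (Ergodicity for networks). *For the losses (2), SGLD is geometrically ergodic in each of the following cases.*

1. *$Mp<1$, or $M=1$ and $p<2$, for every $0<h<2/\lambda$.*
2. *The $\ell_{i,n}$ are convex, $p\ge1$ and $Mp\le2$, for every $0<h\le h_0$. Here $h_0>0$ depends on the body only through the bound on its features.*

**Theorem 8** (no Ergodicity for networks). *Let $Mp>2$ and $\psi(t)=\max(t,\alpha t)$ with $0<\alpha\le1$. Let $f=A_M\psi(A_{M-1}\cdots\psi(A_1))$ be the scalar output, on the input $1$, of a network with arbitrary hidden widths. Let $L=\ell(f)$, where $\ell$ is $C^1$ and $c|t|^p\le t\ell'(t)\le C|t|^p$ for large $|t|$. Then ULA is transient for every $h>0$.*

For convex losses with $p\ge1$, the condition $Mp\le2$ is therefore exactly what is needed for a guarantee over the class (2). At $M=2$ it reads $p\le1$, which is also the range in which Wang et al. (2023) prove the edge of stability.

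★ **Example implications.**

- *Recurrent networks.* A tanh network, GRU or LSTM with a linear readout and cross-entropy has $M=p=1$. SGLD is geometrically ergodic for all $h<2/\lambda$, at every sequence length and without clipping.
- *Transformers.* A final layer normalization with a learned gain, an untied readout and cross-entropy give $M=2$ and $p=1$. The admissible learning rate does not depend on the number of blocks.
- *Unnormalized networks.* With a Student-$t$ likelihood, SGLD is geometrically ergodic at every depth. With a Gaussian likelihood, two layers can already make it transient.
- *Tempering.* Inverse temperature $\beta$ amounts to replacing $(h,\lambda,L_i)$ by $(h/\beta,\beta\lambda,\beta L_i)$, which leaves $T_i$ unchanged. Theorems 5 and 7 thus hold for arbitrarily weak Gaussian noise.

## 5 Accuracy

Ergodicity does not make $\pi_h$ close to $\pi$. The proof of Theorem 5 only confines the chain to a radius of order $h^{-1/2}$. At that radius it need not resemble the Langevin diffusion, so most of its mass could sit in a spurious state. We rule this out under the condition

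$$|\nabla_vL_i|\le G(1+|v|),\qquad\langle v,\nabla_vL_i\rangle\ge-G(1+|v|), \tag{5}$$

which implies (4) for small $h$.

**Theorem 9** (Accuracy). *Suppose that each $L_i$ is tame and $C^2$, satisfies (5), and satisfies, for some $m\ge1$,*

$$0\le L_i\le B(1+|v|^2),\qquad|\nabla L_i|+\|\nabla^2L_i\|\le B(1+|\theta|)^m.$$

*Then for every $\varepsilon>0$ and all sufficiently small $h$,*

$$\|\pi_h-\pi\|_{\rm TV}\le h^{1/2-\varepsilon}.$$

The exponent does not depend on $m$. Appendix B verifies (5) in case 2 of Theorem 7. The theorem therefore covers the recurrent networks and transformers above, provided they use activations such as tanh or GELU and a positive constant in each normalization denominator.

★ **Intuition.** We compare two rare events. The chain tracks the diffusion in a ball of radius $r=h^{-\delta}$, so it leaves that ball with probability at most $e^{-cr^2}$. We show that it returns from outside with probability at least of order $e^{-r}$. At equilibrium the two flows are equal, so almost all the mass is inside.

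The return bound is the main difficulty, because the path home must cross cliffs. We shift the path sideways so that only a bounded number of its $K$ pieces meet a cliff, and repeat the construction inside those pieces. The bounded number does not depend on $K$. For large $K$, the total cost is an arbitrarily small power of $1/h$.

## 6 Discussions

★ **Metropolis adjustment.** On these targets, adding a Metropolis step destroys geometric ergodicity. Assume the hypotheses of Theorem 9, and suppose that $|\nabla L(x_n)|/(1+|x_n|)\to\infty$ along some sequence, as in Example 4. For fixed noise $\xi$, the ULA proposal $y_n$ satisfies $|y_n|/(1+|x_n|)\to\infty$. Its acceptance probability is at most $\exp(U(x_n)-U(y_n)+|\xi|^2/2)\to0$. The rejection probability is continuous, so its essential supremum is one. This excludes geometric ergodicity (Roberts and Tweedie, 1996b, Proposition 5.1). The argument is that of Roberts and Tweedie (1996a). The difference here is that the unadjusted chain *is* geometrically ergodic.

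★ **What is not proved.** Our constants may be exponentially large, or worse, in the size of the network, and we claim no polynomial mixing time. General tame losses of degree exactly one are not classified. Neither are networks with $0<p<1$ and $1\le Mp\le2$. Theorem 8 gives transient instances, and does not assert transience on every dataset. Theorem 9 needs smoothness, whereas Theorems 5 and 7 allow ReLU.

★ **Comparison with existing techniques.** In a feedforward tanh network, the gradient of each layer is bounded in terms of the later layers, so stability can be proved layer by layer. Recurrence and attention break this ordering. Our proof needs no ordering, because it never bounds the gradient of the body pointwise.

## Appendix A. Preparation for proofs

**Lemma 10.** *Let $F$ be tame. For every axis-parallel cube $Q$ of side $s$,*

$$s^{-d}\int_Q|\nabla F|\le\frac Cs\sup_Q|F|. \tag{6}$$

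*If $F$ satisfies (3), then for all $\mu=(\mu_v,\mu_w)$ and $0<h<2/\lambda$,*

$$\mathbb E|\nabla F(\mu+\sigma\xi)|\le\frac C\sigma\big(1+|\mu_v|^2+|\mu_w|^a\big). \tag{7}$$

*The constants do not depend on $Q$, $\mu$ or $h$.*

*Proof.* The set where $\partial_jF$ exists and is positive is tame. It therefore meets each line parallel to the $j$th axis in at most $N$ intervals or points. On each such interval $F$ is increasing, so the integral of $\partial_jF$ over its part in $Q$ is at most $2\sup_Q|F|$. The same argument applies where $\partial_jF<0$. Fubini's theorem and summation over $j$ give (6).

For (7), tile $\mathbb R^d$ by cubes of side $\sigma$ centered at $\mu+\sigma l$, for $l\in\mathbb Z^d$. On the cube with index $l$, the Gaussian density is at most $C\sigma^{-d}e^{-|l|^2/4}$. Since $\sigma\le2/\sqrt\lambda$, on that cube we also have

$$|F|\le C(1+|l|^2)(1+|\mu_v|^2+|\mu_w|^a).$$

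Apply (6) and sum over $l$. ∎

**Lemma 11.** *Let $L$ be locally Lipschitz. If ULA tends to infinity with probability at least $1/2$ from every point of a nonempty open set, then it is transient.*

*Proof.* Let $e(\theta)$ be the probability of tending to infinity from $\theta$. On a ball, the gradient is essentially bounded, so one step reaches the open set with probability bounded below. Thus $e\ge c_R>0$ almost everywhere on $B_R$. For $k\ge1$, the iterates almost surely avoid the exceptional null sets.

By Lévy's zero-one law, $e(\theta_k)\to0$ almost surely on the event that the chain does not tend to infinity. On that event the chain also visits some $B_R$ infinitely often. The event is therefore null. ∎

## Appendix B. Proofs of results for good regularity

### B.1 Proof of Theorem 5

Let $X=\mu+\sigma\xi$. By (4) and (7), for each $i$,

$$\mathbb E|T_i(X)_v|^2\le\varrho|\mu_v|^2+2hd+b, \tag{8}$$

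$$\mathbb E|T_i(X)_w|\le|q||\mu_w|+C_1\sqrt h\,\big(1+|\mu_v|^2+|\mu_w|^a\big), \tag{9}$$

where $C_1>0$ does not depend on $h$. Put $\rho_0=\max(\varrho,|q|)<1$ and $\rho=(1+\rho_0)/2$, and define

$$W(\theta)=|w|+\frac{C_1\sqrt h}{\rho-\rho_0}|v|^2,\qquad V(\theta)=\frac1J\sum_iW(T_i(\theta)).$$

Since $a<1$, we have $C_1\sqrt h|\mu_w|^a\le(\rho-\rho_0)|\mu_w|+C$. Hence (8) and (9) give

$$\mathbb EV(\mu+\sigma\xi)\le\rho W(\mu)+C.$$

Taking $\mu=T_i(\theta)$ and averaging over $i$ yields $PV\le\rho V+C$.

On a sublevel set of $V$, all the points $T_i(\theta)$ lie in a fixed bounded set. The density of $P(\theta,\cdot)$ is then uniformly bounded below on $B_1$, and Theorem 1 applies. Finally, $\mathbb EV(\theta_k)$ is bounded in $k$, and $\mathbb E|\theta_{k+1}|\le C(1+\mathbb EV(\theta_k))$. ∎

### B.2 Proof of Theorem 7

The features are bounded. So, uniformly in $w$, we have $|H|\le C(1+|v|)^M$, and the local Lipschitz constant of $H$ in $v$ is at most $C(1+|v|)^{M-1}$.

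*Case 1.* If $Mp<1$, then $\mathrm{dor}(L_i)<1$ and Theorem 5 applies. If $M=1$ and $p<2$, then (3) holds with $a=0$, and $|\nabla_vL_i|\le C(1+|v|)^{\max(p-1,0)}$. This bound is sublinear, so (4) holds for any $\varrho\in(q^2,1)$.

*Case 2.* Either $M=1$, or $M=2$ and $p=1$. Again (3) holds with $a=0$, and

$$|\nabla_vL_i|\le C(1+|v|)^{Mp-1}\le C(1+|v|).$$

The derivative of $t\mapsto H(tv;z)$ at $t=1$ equals $H$ if $M=1$. If $M=2$, it equals $2H$ minus the output bias, and in that case $\nabla\ell$ is bounded. Convexity gives $\langle H,\nabla\ell(H)\rangle\ge\ell(H)-\ell(0)\ge-\ell(0)$. This proves (5).

Now assume only (5), and let $h\le h_0:=\lambda/(2\lambda^2+4G^2)$. Then

$$
\begin{aligned}
|qv-h\nabla_vL_i|^2&\le q^2|v|^2+2hG(1+|v|)+2h^2G^2(1+|v|^2)\\
&\le(1-\tfrac32h\lambda)|v|^2+2hG|v|+Ch\\
&\le q|v|^2+Ch,
\end{aligned} \tag{10}
$$

with $C$ independent of $h$. This is (4), and Theorem 5 applies. ∎

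## Appendix C. Proofs of results for bad regularity

### C.1 Proof of Theorem 6

We may assume $a<2$. Choose unit vectors $e_0,e_1$ with $\langle e_0,e_1\rangle=q/2$, and set

$$Q_j(\theta)=\frac1{2h}\Big(q|\theta|^2-\frac4q\langle e_{1-j},\theta\rangle^2\Big),\qquad j=0,1.$$

This quadratic form vanishes on $\mathbb Re_j$, so $|Q_j(\theta)|\le C|\theta|\,\mathrm{dist}(\theta,\mathbb Re_j)$.

Write $\theta=te_j+y$ with $y\perp e_j$, and define the tube $\mathcal T_j=\{t>t_0,\ |y|<t^{a-1}\}$. Let $\chi$ be a $C^1$ piecewise polynomial that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Put $\chi_j=\chi(|y|/t^{a-1})\chi(t_0/t)$ for $t>0$, and $\chi_j=0$ otherwise. For large $t_0$, the supports of $\chi_0$ and $\chi_1$ are disjoint. Then $L=\chi_0Q_0+\chi_1Q_1$ is tame and $C^1$, and has degree at most $a$. On $\mathcal T_j$, its gradient step is

$$T(\theta)=\frac4q\langle e_{1-j},\theta\rangle\,e_{1-j}.$$

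If $t$ is large and $|\theta-te_j|<(t/2)^{a-1}$, then $\theta\in\mathcal T_j$ and $T(\theta)=t'e_{1-j}$ with $t'\ge2t-Ct^{a-1}\ge3t/2$.

Start within distance one of $t_1e_0$, with $t_1$ large. By induction, the chain tends to infinity on the event that $\sigma|\xi_k|<((3/2)^kt_1/2)^{a-1}$ for all $k$. For large $t_1$, this event has probability at least $1/2$. Lemma 11 completes the proof. ∎

### C.2 Proof of Theorem 8

Put $\kappa=Mp$ and $\epsilon=(\kappa-2)/4$. Call $\theta$ *aligned* if the entries of each $A_j$ are nonzero and share one sign. Define

$$x_j=A_j\cdots A_1,\qquad y_j=(A_M\cdots A_{j+1})^\top,\qquad x_0=y_M=1.$$

At an aligned point, all preactivations in a layer have the same sign. Hence, locally, $f=sA_M\cdots A_1$ for a constant $s\in[\alpha^{M-1},1]$, and

$$\nabla_{A_j}L=s\,\ell'(f)\,y_jx_{j-1}^\top. \tag{11}$$

The *spread* of an array is the logarithm of the ratio of its largest to its smallest absolute entry. Let $\Delta$ be the largest spread among the $x_j$ and $y_j$. Let $u_j$ be the logarithm of the largest absolute entry of $A_j$, and let $u$ be the mean of the $u_j$. Suppose that

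$$\theta\text{ is aligned},\quad\Delta\le1,\quad\text{each }A_j\text{ has spread at most }3,\quad|u_j-u|\le\epsilon u. \tag{12}$$

Suppose also that $u$ is large and $|\xi|_\infty\le u$. A superscript $+$ denotes the next iterate.

We have $\log|f|=Mu+O(1)$. By (11), every entry of $h\nabla_{A_j}L$ has absolute value $\exp(\kappa u-u_j+O(1))$. Moreover,

$$2u_j-\kappa u\le-2\epsilon u,\qquad\kappa u-u_j\ge(1+3\epsilon)u.$$

So the gradient term dominates both $qA_j$ and the noise. More precisely, $A_j^+$ equals $-h\nabla_{A_j}L$ up to entrywise factors in $[1-\eta,1+\eta]$, where $\eta=Ce^{-2\epsilon u}\le1/3$.

It follows that $\theta^+$ is aligned, and that $A_j^+$ has spread at most $2\Delta+3\eta\le3$. No cancellation occurs in the products $x_j^+=A_j^+x_{j-1}^+$ and $y_{j-1}^+=(A_j^+)^\top y_j^+$. By (11), they are multiples of $y_j$ and $x_{j-1}$ respectively, up to entrywise factors in $[1-\eta,1+\eta]$. Thus $\Delta^+\le\Delta+3\eta$. Finally, $u_j^+=\kappa u-u_j+O(1)$, so for large $u$,

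$$u^+\ge(\kappa-1)u-C\ge\tfrac\kappa2u,\qquad|u_j^+-u^+|\le\epsilon u+C\le\epsilon u^+.$$

Start in a small neighborhood of the point whose entries all equal $e^{2u_*}$, so that (12) holds with $\Delta\le1/2$ and $u\ge u_*$. Choose $u_*$ so large that $\sum_k3C\exp(-2\epsilon(\kappa/2)^ku_*)\le1/2$, and that

$$\mathbb P\big(|\xi_k|_\infty\le(\kappa/2)^ku_*\text{ for all }k\big)\ge\tfrac12.$$

On this event, (12) persists by induction and $u\to\infty$. Apply Lemma 11. ∎

## Appendix D. Proof of accuracy

Assume the hypotheses of Theorem 9 and, without loss of generality, $\varepsilon<1/2$. Put

$$\delta=\frac{\varepsilon}{8m+3},\qquad r=h^{-\delta}.$$

Throughout, $h$ is sufficiently small and constants do not depend on $h$.

### D.1 Proof of Theorem 9

By (10), Theorem 5 applies with $a=0$, $\varrho=q$ and $b=Ch$. Let $\alpha_k=\mathbb E|(\mu_k)_v|^2$ and $\beta_k=\mathbb E|(\mu_k)_w|$. Inequalities (8) and (9) give

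$$\alpha_{k+1}\le q\alpha_k+Ch,\qquad\beta_{k+1}\le q\beta_k+C\sqrt h(1+\alpha_k).$$

Iterating, we get

$$\alpha_{k+1}\le C+q^k\alpha_1,\qquad\beta_{k+1}\le Ch^{-1/2}+q^k\beta_1+Ckq^{k-1}\alpha_1. \tag{13}$$

Letting $k\to\infty$ shows that $\int|\theta|\,d\pi_h\le Ch^{-1/2}$. Consequently,

$$\pi_h(|\theta|>e^{r^2})\le Ch^{-1/2}e^{-r^2}. \tag{14}$$

Start the chain at a point $x$ with $|x|\le e^{r^2}$. The gradient grows polynomially, so $\alpha_1,\beta_1\le e^{Cr^2}$. Let $n_1=\lceil r^3/h\rceil$, so that $q^{n_1}\le e^{-\lambda r^3}$. By (13) and Markov's inequality, there is a constant $R_0$ such that, with probability at least $1/2$,

$$|(\mu_{n_1})_v|\le R_0,\qquad|(\mu_{n_1})_w|\le1/h.$$

Given this event, Lemma 13 places the chain in $B_3$ after $n_0$ more steps with probability at least $e^{-r}$. From $B_3$, Lemma 12 places it in $B_r$ after another $n_1$ steps with probability at least $1/2$. With $n=2n_1+n_0$, we obtain

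$$P^n(x,B_r)\ge\tfrac14e^{-r}\qquad\text{for }|x|\le e^{r^2}. \tag{15}$$

Since $r^3\le nh\le4r^3$, Lemma 12 also applies to this $n$. By invariance of $\pi_h$,

$$\int_{B_r^c}P^n(x,B_r)\,\pi_h(dx)=\int_{B_r}P^n(x,B_r^c)\,\pi_h(dx)\le e^{-cr^2}.$$

Together with (14) and (15), this gives

$$\pi_h(B_r^c)\le4e^{r-cr^2}+Ch^{-1/2}e^{-r^2}\le h.$$

Finally, $\pi_h=\pi_hP^n$, so

$$\|\pi_h-\pi\|_{\rm TV}\le\pi_h(B_r^c)+\sup_{x\in B_r}\|P^n(x,\cdot)-\pi\|_{\rm TV}\le h+Ch^{(1-\varepsilon)/2}\le h^{1/2-\varepsilon}.\qquad∎$$

### D.2 Supplementary lemmas

The first lemma combines known tools: localization as in Bou-Rabee and Hairer (2013), Girsanov's theorem as in Dalalyan (2017), and the cancellation of minibatch noise used by Das et al. (2023).

**Lemma 12** (Local accuracy). *If $x\in B_r$ and $r^3\le nh\le4r^3$, then*

$$P^n(x,B_r^c)\le e^{-cr^2},\qquad\|P^n(x,\cdot)-\pi\|_{\rm TV}\le Ch^{(1-\varepsilon)/2}.$$

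*Proof.* The first iterate has density at most $(4\pi h)^{-d/2}$, and it lies in $B_{2r}$ except with probability $e^{-r^2}$. Let $\nu$ be its law conditioned on $B_{2r}$. Since $U\le Cr^2$ on that ball, $\nu\le e^{Cr^2}\pi$. We run three processes from $\nu$ for the time $t_*=(n-1)h$.

*The diffusion.* The process $dX=-\nabla U(X)\,dt+\sqrt2\,dW$ is nonexplosive and reversible for $\pi$, since $U$ is $C^2$ and $e^{-U}$ is integrable. Lemma 15 gives exponential convergence in $L^2(\pi)$, so

$$\|\mathrm{Law}(X_{t_*})-\pi\|_{\rm TV}\le e^{Cr^2-ct_*}\le e^{-r^2}.$$

Put $R=r^2$. Let $\tau$ be the first time that either $|X_t|\ge R$, or $|X_t-X_{kh}|\ge\sqrt hR$ with $t\in[kh,(k+1)h]$. Inside $B_R$, the drift over one such interval is at most $ChR^m\le\sqrt hR/4$. Stopping in that interval therefore requires either $|X_{kh}|>R/2$ or an increment of $\sqrt2W$ larger than $\sqrt hR/2$.

Since $L\ge0$, we have $\pi(B_s^c)\le Ce^{-\lambda s^2/4}$. A union bound for the stationary diffusion, together with $\nu\le e^{Cr^2}\pi$, gives

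$$\mathbb P(\tau\le t_*)\le Cne^{Cr^2-cR^2}\le e^{-r^2}.$$

Thus, for a Borel set $E$, the event $\{\tau\le t_*\}\cup\{X_{t_*}\in E\}$ has probability $p_0\le\pi(E)+2e^{-r^2}$.

*ULA.* If a likelihood ratio has second moment at most $1+\eta$, then by Cauchy–Schwarz it changes a probability $p$ by at most $\sqrt{\eta p}$. Before $\tau$, the drifts of the diffusion and of continuously interpolated ULA differ by at most $C\sqrt hR^{m+1}$. By Girsanov's theorem, the likelihood ratio of the stopped paths has second moment at most

$$\exp(Ct_*hR^{2m+2})\le1+\eta,\qquad\eta:=Chr^{8m+3}=Ch^{1-\varepsilon}.$$

So the probability $p_1$ that an iterate of ULA leaves $B_R$, or that the last one lies in $E$, satisfies $p_1\le p_0+\sqrt{\eta p_0}$.

*SGLD.* Let $\zeta_i=\nabla L_i-\nabla L$, so that $\sum_i\zeta_i=0$. At a point of $B_R$, the one-step likelihood ratio of SGLD to ULA has second moment

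$$J^{-2}\sum_{i,j}e^{h\langle\zeta_i,\zeta_j\rangle/2}\le1+Ch^2R^{4m},$$

by the inequality $e^t\le1+t+t^2$ for $|t|\le1$. For the chains stopped on leaving $B_R$, the second moment is therefore at most $\exp(Cnh^2R^{4m})\le1+\eta$, after enlarging the constant in $\eta$. Hence

$$P^n(x,E)\le e^{-r^2}+p_1+\sqrt{\eta p_1}.$$

For every $E$, the right side is at most $\pi(E)+3e^{-r^2}+2\sqrt\eta$. For $E=B_r^c$, it is at most $e^{-r^2}+Cp_0^{1/4}\le e^{-cr^2}$. ∎

**Lemma 13** (Return). *Fix $R_0$. There is $n_0\le Ch^{-1}\log(1/h)$ with the following property. If $\theta_0\sim N(\mu,\sigma^2I)$ with $|\mu_v|\le R_0$ and $|\mu_w|\le1/h$, then $\mathbb P(|\theta_{n_0}|\le3)\ge e^{-r}$.*

*Proof.* The functions $F_i=L_i\mathbf 1\{|v|\le R_0+3\}$ are tame and bounded. Let $g=\max_i|\nabla F_i|$, with each gradient set to zero where it does not exist. By (6), the mean of $g$ on any cube of side $s$ is at most $C/s$.

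Take $K$ and $D$ from Lemma 14 with $\gamma=\delta/2$. Let $n$ be the largest power of $K$ with $D\sigma\sqrt{dn}\le1$, so that $c\le\sigma^2n\le1$. Choose $j_0=O(\log(1/h))$ such that $n_0=j_0n$ satisfies $q^{n_0}(R_0+1/h)\le1$.

Condition on the minibatches, and put $Y_k=\theta_k-q^k\mu$. Then

$$Y_{k+1}=Y_k-hb_k+\sigma\xi_k,\qquad b_k=\lambda Y_k+\nabla L_{I_k}(q^k\mu+Y_k).$$

It suffices to bound from below the probability of $\mathcal A=\{|Y_k|\le2\text{ for all }k\le n_0\}$.

Let $\mathbb Q$ be the law of the driftless walk with the same initial law. Let $Z_+$ and $Z_-$ be the densities, relative to $\mathbb Q$, of the processes with drifts $-hb_k$ and $hb_k$. Then $\sqrt{Z_+Z_-}=\exp(-\frac h4\sum_{k<n_0}|b_k|^2)$ and $\mathbb E_{\mathbb Q}Z_-=1$. By Cauchy–Schwarz,

$$\mathbb P(\mathcal A)^{1/2}\ge\mathbb E_{\mathbb Q}\big[\mathbf 1_{\mathcal A}\sqrt{Z_+Z_-}\big]\ge e^{-2\lambda^2hn_0}\,\mathbb E_{\mathbb Q}\Big[\mathbf 1_{\mathcal A}\exp\Big(-\sigma^2\sum_{k<n_0}g(q^k\mu+Y_k)^2\Big)\Big].$$

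For $0\le j\le j_0$, require that $|Y_{jn}|\le1$ and $g(q^{jn}\mu+Y_{jn})\le C/\sigma$. Under $\mathbb Q$, each requirement has conditional probability at least $c$ given the earlier ones. Indeed, by Markov's inequality it holds on at least half of the cube $[0,\sigma]^d$ when $j=0$, and on at least half of $[0,d^{-1/2}]^d$ when $j\ge1$.

Given these points, the $j_0$ intervening pieces are independent bridges. Apply Lemma 14 to each, with $x=q^{jn}\mu$. By the choice of $n$, the events in that lemma together imply $\mathcal A$. Therefore

$$\mathbb P(\mathcal A)\ge\exp\big(-Ch^{-\delta/2}\log(1/h)\big)\ge e^{-r}.\qquad∎$$

**Lemma 14** (Crossing cliffs). *Let $g\ge0$ be tame, with mean at most $C/s$ on every axis-parallel cube of side $s$. For each $\gamma>0$, there are an integer $K\ge4$ and constants $D,C'\ge1$ with the following property.*

*Let $n\in\{1,K,K^2,\dots\}$, $\sigma>0$, $q\in(0,1)$ and $x\in\mathbb R^d$. Let $Y_0,\dots,Y_n$ be a random walk with $N(0,\sigma^2I)$ steps, conditioned on arbitrary endpoints, and let $\bar Y$ be the linear interpolation of those endpoints. Then*

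$$\mathbb E\Big[\mathbf 1\big\{\max_k|Y_k-\bar Y_k|_\infty\le D\sigma\sqrt n\big\}\exp\Big(-\sigma^2\sum_{0<k<n}g(q^kx+Y_k)^2\Big)\Big]\ge e^{-C'n^\gamma}. \tag{16}$$

*Proof.* For $u>0$, let $S_u=\{g>1/u\}+[-2u,2u]^d$. We need two properties of these sets.

(a) *$S_u$ occupies at most a fraction $C_0u/s$ of any cube of side $s\ge u$, for a constant $C_0\ge1$.* Let $E_0$ be the part of $\{g>1/u\}$ in the concentric cube of side $5s$. By Markov's inequality, its volume is at most $Cus^{d-1}$. Put $E_j=E_{j-1}+[-2u,2u]e_j$, where $e_1,\dots,e_d$ is the standard basis. These sets lie in a cube of side $9s$, and they form tame families as $u$ and the cube vary. So $E_{j-1}$ has a uniformly bounded number of components on each line parallel to $e_j$. Thickening adds length at most $4u$ per component, and hence volume at most $Cus^{d-1}$. Since $E_d$ contains the part of $S_u$ in the original cube, (a) follows.

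(b) *For all $u,q,x,y,y'$, the set $\{t:q^tx+y+ty'\in S_u\}$ has at most $N$ components, for a constant $N$.* This is uniform finiteness.

Choose $K\ge4$ with $K^\gamma\ge N+3$. Put $\Lambda=2C_0K$ and $D=\Lambda+1$. Let $\omega(n)$ be the supremum of minus the logarithm of the left side of (16), over all $\sigma,q,x$ and endpoints. Then $\omega(1)=0$.

Consider a bridge of length $nK$, and put $u=\sigma\sqrt n$. By (a) and a union bound, there is $z\in[0,\Lambda u]^d$ such that the curve

$$\Gamma(t)=q^tx+\bar Y_t+z$$

lies outside $S_u$ at the times $n,2n,\dots,(K-1)n$. Consider the event

$$\mathcal E=\{|Y_{jn}-\bar Y_{jn}-z|_\infty\le u\text{ for }0<j<K\}.$$

The vector $((Y_{jn}-\bar Y_{jn})/u)_{0<j<K}$ has a nondegenerate Gaussian law that depends only on $K$ and $d$, and $z/u$ lies in a fixed cube. Hence $\mathbb P(\mathcal E)\ge c_K>0$. On $\mathcal E$ we have $g(q^{jn}x+Y_{jn})\le1/u$, so each of these $K-1$ times contributes at most one to the sum in the exponent of (16).

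Condition on values of the $Y_{jn}$ in $\mathcal E$. The $K$ pieces are then independent bridges of length $n$. Call a piece *bad* if it is the first or the last, or if $\Gamma$ meets $S_u$ during it. Since $\Gamma$ is outside $S_u$ at the dividing times, (b) shows that at most $N+2$ pieces are bad.

- Each bad piece contributes a factor of at least $e^{-\omega(n)}$, on the event that it stays within $Du$ of its own chord.
- Each other piece stays within $u$ of its own chord with probability at least $c_d>0$, by comparison with a Brownian bridge. On that event $|q^kx+Y_k-\Gamma(k)|_\infty\le2u$, so $g\le1/u$ along the piece. It therefore contributes at least $c_de^{-n\sigma^2/u^2}=c_d/e$.

On all these events, the whole path stays within $(\Lambda+1+D)u=2Du\le D\sigma\sqrt{nK}$ of $\bar Y$. We conclude that

$$\omega(nK)\le(N+2)\,\omega(n)+C_K.$$

By induction, $\omega(K^l)\le C_K(N+3)^l\le C_KK^{l\gamma}$. ∎

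**Lemma 15.** *The posterior $\pi$ satisfies a Poincaré inequality.*

*Proof.* We use the argument of Bakry et al. (2008) in the variable $v$. For a smooth bounded $f$ with bounded gradient, integration by parts gives

$$\int f^2\big(\langle v,\nabla_vU\rangle-\dim v\big)\,d\pi=2\int f\langle v,\nabla_vf\rangle\,d\pi\le\frac\lambda2\int|v|^2f^2\,d\pi+\frac2\lambda\int|\nabla f|^2\,d\pi.$$

By (5), $\langle v,\nabla_vU\rangle\ge\lambda|v|^2-G(1+|v|)$. So for a sufficiently wide cylinder $\Omega=\{|v|\le R_1\}$,

$$\int f^2\,d\pi\le\frac2\lambda\int|\nabla f|^2\,d\pi+C\int_\Omega f^2\,d\pi.$$

A Gaussian restricted to the convex set $\Omega$ satisfies a Poincaré inequality. So does $\pi$ restricted to $\Omega$, because $L$ is bounded there. Subtracting from $f$ its mean on $\Omega$ finishes the proof. ∎
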